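\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Understanding the Width of Sinusoidal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how wide a \textit{sinusoidal} MLP must be to approximate a sum of $K$ sinusoids to arbitrary accuracy.
For one hidden layer, Novello obtained a lower bound of order $\log K$ by counting the frequencies that the network produces.
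We raise it to $\sqrt{2K}-2$, for every choice of frequencies and almost every choice of amplitudes and phases, with no restriction on the weights.
This is optimal up to an additive constant: every sum of the first $K$ harmonics is a limit of periodic networks of width less than $\sqrt{2K}+2$.
At the other extreme, width $\lceil K/2\rceil+1$ suffices for any $K\geq 2$ frequencies, and it is exactly the width needed when they are rationally independent.
With $L$ hidden layers, in any input dimension, almost every band-limited periodic signal with $D$ Fourier coefficients has width $(1+o(1))\sqrt{D/L}$.

A single hidden neuron with large weights can fit arbitrary data on a finite set, so the lower bounds do not follow directly from counting parameters.
We prove that the rapidly varying phases of a network \textit{equidistribute} on a torus and can then be \textit{frozen} without changing its limit.
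This makes the parameter count valid, with no loss, at every depth.
\end{abstract}
\maketitle

\section{Introduction}

A \textit{neural field} stores a signal, such as a sound or an image, in the weights of a network that takes coordinates as input.
Since the work of Sitzmann et al.~\cite{siren}, a standard choice for this network has been a \textit{multilayer perceptron} (MLP) with sine activations.
This work asks how wide such a network has to be.

A \textit{sinusoidal} MLP with $L\geq1$ \textit{hidden layers} and \textit{width} $n$ is a function
\begin{align}\label{e-mlp}
f(x)=c_0+\ip{c}{\textbf{h}_L\circ\cdots\circ\textbf{h}_1\circ\textbf{s}(x)}.
\end{align}
Here $\textbf{s}(x)=\sin(\omega x+\varphi)$, with $\omega,\varphi\in\R^n$, lists the \textit{input neurons}, which form layer~$0$.
Each hidden layer is $\textbf{h}_l(y)=\sin(\textbf{a}_ly+\textbf{b}_l)$, with $\textbf{a}_l\in\R^{n\times n}$ and $\textbf{b}_l\in\R^n$.
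The input $x$ is a scalar until Section~\ref{s-deep}. The numbers of neurons and of parameters are
\begin{align}\label{e-count}
N=(L+1)n,\qquad P=Ln^2+(L+3)n+1.
\end{align}
Our targets are the \textit{harmonic sums}
\begin{align}\label{e-sum}
g(x)=\alpha_0+\sum_{k=1}^K \alpha_k\cos(\tau_kx)+\beta_k\sin(\tau_kx),\qquad 0<\tau_1<\cdots<\tau_K.
\end{align}
The \textit{width} $W_L(g)$ of a function $g$ is the least $n$ for which $g$ is a limit of networks~\eqref{e-mlp} in $L^2(I)$, where $I=[-1,1]$.
All parameters, including the input frequencies, may vary and may diverge.
\textit{Almost every} refers to Lebesgue measure on the $2K+1$ coefficients in~\eqref{e-sum}.

Novello~\cite{novello} expanded a network with one hidden layer into sinusoids of frequencies $\ip{\textbf{k}}{\omega}$, $\textbf{k}\in\Z^n$, whose amplitudes decay rapidly with $\textbf{k}$; see also~\cite{yuce,tuner}.
By truncating at $|\textbf{k}|_\infty\leq B$ and counting frequencies, he obtained the lower bound
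\begin{align}\label{e-novello}
n\geq\frac{\ln(2K+1)}{\ln(2B+1)}
\end{align}
for the width of a harmonic sum, and he noted the upper bound $K$.
The recent initialization of Alsakabi et al.~\cite{jasiren} also spends one input neuron and one hidden neuron on each frequency.
The gap between these bounds is exponential.

One would like to close the gap by comparing $P$ with $2K+1$.
Such a count applies to the networks themselves (see Petersen et al.~\cite{prv}), but it says nothing about their limits.
Indeed, Yarotsky~\cite{yar23} showed that the single neuron $c\sin(a\sin(\omega x)+b)$ approximates arbitrary values on any finite subset of $[0,1]$.
If $\arcsin$ is allowed as a second activation, a network of fixed size even approximates every continuous function~\cite{yar21}.
In~\cite{yar23} he also studied the limits of sums of sines and of a single hidden neuron, and conjectured that no sinusoidal network of fixed size is universal.
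A sharp width formula needs more than this qualitative statement: it needs the exact dimension bound for the set of limits.

In this work, we prove that every limit of sinusoidal MLPs is also a limit of slightly modified networks, with the same number of parameters, in which all arguments of the sine stay bounded (Theorem~\ref{t-freeze}).
This yields the dimension bound $P$ (Theorem~\ref{t-dimension}) and a finite expansion of each limit (Theorem~\ref{t-expansion}).
We combine these facts with matching constructions in the following applications.
\begin{itemize}
\item For any frequencies, almost every harmonic sum has $W_1(g)>\sqrt{2K}-2$.
For consecutive harmonics, $\tau_k=k\tau$, every harmonic sum has $W_1(g)<\sqrt{2K}+2$.
Thus the bound~\eqref{e-novello} improves to $\sqrt{2K}+O(1)$ and no further (Sec~\ref{s-width}).

\item The largest width of a harmonic sum with $K\geq2$ frequencies is exactly $\lceil K/2\rceil+1$.
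It is attained whenever the frequencies are rationally independent (Sec~\ref{s-independent}).

\item For every fixed depth and input dimension, almost every signal whose spectrum is a cube of $D$ lattice points has $W_L(g)=(1+o(1))\sqrt{D/L}$.
Asymptotically, each weight stores exactly one real Fourier coefficient (Sec~\ref{s-deep}).
\end{itemize}
These results concern approximation to arbitrary accuracy.
Below the stated widths the best error is positive, but we do not estimate it, and our constructions use unbounded output weights.

\section{Sinusoidal neurons with large weights}

In this section, we develop the tools for following a sequence of neurons whose weights diverge.
Consider first the neuron $h(x)=\sin(a\sin(\omega x))$.
If $\omega\to\infty$ while $a$ converges, then $h$ is the restriction of the convergent function $\sin(a\sin\theta_1)$ to the curve $\theta_1=\omega x$.
If $a\to\infty$ as well, then $h$ is the restriction of $\sin\theta_2$ to the curve $\theta_1=\omega x$, $\theta_2=a\sin\theta_1$.
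In both cases the divergence has moved from the function to a curve on a torus.
We treat the functions first and the curves second.

Let $\T=\R/2\pi\Z$ and $X_r=I\times\T^r$, with coordinates $(x,\theta)$ and the uniform probability measure.
We write $\partial_j=\partial/\partial\theta_j$, and $\textbf{e}_j$ for the $j$th coordinate vector.
Sequences are indexed by $\nu\to\infty$, and we usually omit this index.

A sequence $u$ of real functions on $X_r$ is \textit{regular} if $u_\nu=U(\cdot,t_\nu)$ for large $\nu$, where $t_\nu\to0$ in some $\R^q$ and $U$ is a fixed real analytic function on a neighborhood of $X_r\times\{0\}$ in $\R\times\T^r\times\R^q$.
Such a sequence converges uniformly, with all its derivatives, to an analytic function.
Convergent sequences of constants are regular, and so are sums, products and sines of regular sequences.

A sequence is \textit{tame} if it is a finite linear combination of regular sequences whose coefficients are arbitrary real sequences.
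It follows from the definition that tameness is preserved by sums, products, partial derivatives, and averages over a closed subgroup of $\T^r$.
It is also preserved by the substitutions $\theta\mapsto q\theta$, with $q\in\N$, and $\theta\mapsto\theta+R\,\textbf{e}_l$, with $R$ regular.

\subsection{Normalizing the amplitudes}

The terms of a tame sequence may be huge and may almost cancel.
The next lemma shows that what remains after the cancellation is again regular, up to a scalar.

\begin{lemma}\label{l-normalize}
Along a subsequence, every tame sequence has the form $u=\lambda\tilde u$, where $\lambda_\nu\geq0$ and $\tilde u$ is regular with a nonzero limit.
In particular, a uniformly bounded tame sequence is regular along a subsequence.
\end{lemma}

We use H.~Cartan's theorem on division with bounds~\cite[Section II.D]{gr}, in the following form.
If $p_1,\ldots,p_J$ are holomorphic on a polydisc $\Delta$ centered at $0\in\C^q$, then there are a smaller polydisc $\Delta'$ centered at $0$ and a constant $C$ with this property: every bounded holomorphic $p$ on $\Delta$ whose germ at $0$ lies in the ideal $(p_1,\ldots,p_J)$ can be written as $\sum_j h_jp_j$ on $\Delta'$, with $h_j$ holomorphic and $\sup_{\Delta'}|h_j|\leq C\sup_\Delta|p|$.

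\begin{proof}[Proof of Lemma~\ref{l-normalize}]
If $u_\nu\equiv0$ infinitely often, take $\lambda=0$ and $\tilde u=1$.
Otherwise, divide the vector of coefficients of $u$ by its norm and pass to a subsequence on which the quotient converges.
This reduces the problem to a regular sequence $u_\nu=U(\cdot,t_\nu)\not\equiv0$.

Expand $U=\sum_\alpha p_\alpha(t)\phi_\alpha(x,\theta)$, where $\phi_\alpha$ runs over the products of a Chebyshev polynomial in $x$ with a real Fourier basis function in each $\theta_j$. Let $|\alpha|$ be the total degree.
Since $U$ is analytic, there are $\delta>0$ and a polydisc $\Delta$ on which all $p_\alpha$ are holomorphic and $|p_\alpha|=O(e^{-2\delta|\alpha|})$.
On a small complex neighborhood of $X_r$ we have $|\phi_\alpha|\leq e^{\delta|\alpha|}$.

The ring of holomorphic germs is Noetherian, so finitely many $p_{\alpha_1},\ldots,p_{\alpha_J}$ generate the ideal of all $p_\alpha$.
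Cartan's theorem gives $p_\alpha=\sum_j h_{\alpha j}p_{\alpha_j}$ with $|h_{\alpha j}|=O(e^{-2\delta|\alpha|})$ on $\Delta'$. Therefore, at real points,
$$U=\sum_{j=1}^Jp_{\alpha_j}(t)\,U_j,\qquad U_j=\operatorname{Re}\sum_\alpha h_{\alpha j}\phi_\alpha,$$
and each $U_j$ is real analytic near $X_r\times\{0\}$.
Put $\lambda_\nu=\max_j|p_{\alpha_j}(t_\nu)|$, which is positive, and pass to a subsequence on which all $p_{\alpha_j}(t_\nu)/\lambda_\nu$ converge.
Then $u/\lambda$ is regular.
Its limit is nonzero because its coefficient at some $\phi_{\alpha_j}$ has modulus $1$.
Finally, if $u=\lambda\tilde u$ is bounded, then so is $\lambda$, and we may assume that $\lambda$ converges.
\end{proof}

Division by the ideal of coefficients is Bautin's device from the theory of limit cycles; see Fran\c{c}oise and Yomdin~\cite{fy}.

\subsection{Distribution of the phases}

A \textit{tower} of rank $r$ is a list $\Phi=(\Phi_1,\ldots,\Phi_r)$ of tame sequences on $X_r$ such that $\Phi_l$ depends only on $x,\theta_1,\ldots,\theta_{l-1}$.
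Its \textit{curve} $\gamma(x)=(x,\theta(x))$ is defined recursively by
\begin{align}\label{e-curve}
\theta_l(x)=\Phi_l\big(x,\theta_1(x),\ldots,\theta_{l-1}(x)\big)\pmod{2\pi}.
\end{align}
Write $\osc u=\max_{X_r}u-\min_{X_r}u$.
The tower is \textit{free} if $\osc\ip{\textbf{k}}{\Phi}\to\infty$ for every nonzero $\textbf{k}\in\Z^r$.

\begin{theorem}\label{t-equi}
The curve of a free tower equidistributes: for every continuous function $u$ on $X_r$, the mean of $u\circ\gamma_\nu$ over $I$ tends to the mean of $u$ over $X_r$.
\end{theorem}

The phases may move at very different speeds, and a later phase may be faster or slower than the phases it depends on.
The proof changes coordinates so that the tower no longer depends on the fastest directions. We can then average along those directions and apply induction to the others.

\begin{proof}[Proof of Theorem~\ref{t-equi}]
We use induction on $r$, the case $r=0$ being trivial.
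Every subsequence of a free tower is free, so it is enough to find one subsequence that equidistributes.

\smallskip
\textit{Step 1: velocities.}
Define $v_l=\partial_x\Phi_l+\sum_{j<l}v_j\partial_j\Phi_l$ recursively, and put $\cD=\partial_x+\sum_jv_j\partial_j$.
Then $v_l=\cD\Phi_l$ is tame and depends only on $x,\theta_1,\ldots,\theta_{l-1}$. For smooth $u$ we have $(u\circ\gamma)'=(\cD u)\circ\gamma$.
Let $\sigma=\max_l\|v_l\|_\infty$.
Since $v_1=\Phi_1'$ and $\osc\Phi_1\to\infty$, Lemma~\ref{l-normalize} allows us to assume that
\begin{align}\label{e-speed}
\sigma\to\infty,\qquad v/\sigma\to w\ \text{ uniformly},\qquad w\text{ is analytic and } w\not\equiv0.
\end{align}
Only these properties of $\sigma$ are used below.

The group $\Gamma=\{\textbf{k}\in\Z^r:\ip{\textbf{k}}{w}\equiv0\}$ has rank $s<r$.
Call a function \textit{slow} if its Fourier series in $\theta$ is supported on $\Gamma$.
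Equivalently, it is invariant under the subgroup $G\subset\T^r$ that annihilates $\Gamma$.
Let $\Pi$ be the average over $G$, which deletes the Fourier modes outside $\Gamma$.
It commutes with derivatives and with multiplication by slow functions.
By the definition of $\Gamma$, the operator $\partial_w=\sum_jw_j\partial_j$ annihilates every smooth slow function.

\smallskip
\textit{Step 2: we may assume that every $\Phi_l$ is slow.}
Suppose that $\Phi_j$ is slow for all $j<l$. Then so are $v_j$ and $w_j$ for $j<l$.
The tame sequence $R=\Phi_l-\Pi\Phi_l$ depends only on $x,\theta_1,\ldots,\theta_{l-1}$, and
$$\cD R=v_l-\Pi v_l=O(\sigma).$$

We claim that $R$ is bounded.
Otherwise, along a subsequence, Lemma~\ref{l-normalize} gives $R=\lambda\tilde R$ with $\lambda\to\infty$ and $\tilde R$ regular with limit $\rho\not\equiv0$.
We have $\Pi\rho=0$, and dividing $\cD R$ by $\lambda\sigma$ gives $\partial_w\rho=\sum_{j<l}w_j\partial_j\rho=0$.
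Take $\textbf{k}\notin\Gamma$ supported on the first $l-1$ coordinates, and let $\rho_{\textbf{k}}=\Pi(e^{-\ii\ip{\textbf{k}}{\theta}}\rho)$. Then
$$0=\Pi\big(e^{-\ii\ip{\textbf{k}}{\theta}}\partial_w\rho\big)=\partial_w\rho_{\textbf{k}}+\ii\ip{\textbf{k}}{w}\rho_{\textbf{k}}=\ii\ip{\textbf{k}}{w}\rho_{\textbf{k}}.$$
The analytic function $\ip{\textbf{k}}{w}$ is nonzero almost everywhere, so $\rho_{\textbf{k}}=0$.
In particular, the Fourier coefficient of $\rho$ at $\textbf{k}$ vanishes.
Together with $\Pi\rho=0$, this gives $\rho\equiv0$, a contradiction.

By Lemma~\ref{l-normalize}, we may now assume that $R$ is regular, with limit $R_\infty$.
The map $H(x,\theta)=(x,\theta-R\,\textbf{e}_l)$ has inverse $(x,\theta+R\,\textbf{e}_l)$.
The list $(\Phi-R\,\textbf{e}_l)\circ H^{-1}$ is a tower with curve $H\circ\gamma$, and it is free because $R$ is bounded.
Its first $l$ entries are $\Phi_1,\ldots,\Phi_{l-1},\Pi\Phi_l$.
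Since $H^{-1}$ converges uniformly to a measure-preserving homeomorphism $H_\infty^{-1}$, it suffices to prove the theorem for this new tower.

By the chain rule, the new velocities are $(v-(\cD R)\textbf{e}_l)\circ H^{-1}$.
Hence~\eqref{e-speed} holds with the same $\sigma$ and with limit $(w-(\partial_wR_\infty)\textbf{e}_l)\circ H_\infty^{-1}$.
This limit is not identically zero, because $\partial_wR_\infty$ involves only $w_1,\ldots,w_{l-1}$, and these entries are unchanged.
Whether a function of $x,\theta_1,\ldots,\theta_{l-1}$ is slow depends only on the same entries.
Thus the first $l$ entries of the new tower are slow with respect to the new group $\Gamma$.
We repeat this for $l=1,\ldots,r$. At the end, all $\Phi_l$, $v_l$ and $w_l$ are slow.

\smallskip
\textit{Step 3: the slow coordinates.}
Choose an echelon basis $\textbf{k}^1,\ldots,\textbf{k}^s$ of $\Gamma$, so that the last nonzero entries occupy positions $l_1<\cdots<l_s$.
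Put $\eta_i=\ip{\textbf{k}^i}{\theta}$.
The map $\operatorname{pr}(x,\theta)=(x,\eta)$ identifies $X_r/G$ with $X_s$, so slow tame sequences are tame sequences on $X_s$.
The function $\Psi_i=\ip{\textbf{k}^i}{\Phi}$ is slow and does not depend on $\theta_j$ for $j\geq l_i$.
Its Fourier modes therefore lie in the group generated by $\textbf{k}^1,\ldots,\textbf{k}^{i-1}$; that is, it depends only on $x,\eta_1,\ldots,\eta_{i-1}$.
Hence $\Psi$ is a free tower of rank $s<r$, with curve $\operatorname{pr}\circ\gamma$.
By induction, this curve equidistributes in $X_s$.

\smallskip
\textit{Step 4: the fast coordinates.}
Along a subsequence, the images under $\gamma$ of the uniform measure on $I$ converge weakly to a probability measure $\mu$.
By Step 3, $\operatorname{pr}_*\mu$ is uniform.
So it remains to show that $\int p(x)e^{\ii\ip{\textbf{k}}{\theta}}d\mu=0$ for every polynomial $p$ and every $\textbf{k}\notin\Gamma$.

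For a fixed smooth $u$, the integrals $\int_I(\cD u)\circ\gamma=u(\gamma(1))-u(\gamma(-1))$ are bounded.
Dividing by $\sigma$ gives $\int\partial_wu\,d\mu=0$.
Put $\chi=\ip{\textbf{k}}{w}$, which is slow, and take $u=p(x)e^{\ii\ip{\textbf{k}}{\theta}}\chi/(\chi^2+\varepsilon)$ with $\varepsilon>0$. We obtain
$$\int p(x)\,e^{\ii\ip{\textbf{k}}{\theta}}\frac{\chi^2}{\chi^2+\varepsilon}\,d\mu=0.$$
Since $\chi$ is a nonzero analytic function on $X_s$ and $\operatorname{pr}_*\mu$ is uniform, we have $\mu\{\chi=0\}=0$.
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Step 2 adapts the change of variables used in the classical method of averaging.
The induction along a tower of circles is in the spirit of Furstenberg's treatment of skew products~\cite{furstenberg}.

\section{Understanding the limits of sinusoidal networks}

In this section, we apply Theorem~\ref{t-equi} to a whole network.
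Fix $L$ and $n$, and call $g$ a \textit{limit} if it is the $L^2(I)$ limit of networks~\eqref{e-mlp}.
Numbering the $N$ neurons layer by layer, we write such a network as
\begin{align}\label{e-neurons}
z_j=\omega_jx+b_j+\sum_{i<j}a_{ji}y_i,\qquad y_j=\sin z_j,\qquad f=c_0+\sum_jc_jy_j,
\end{align}
where the weights that do not occur in~\eqref{e-mlp} are fixed at zero.

Let $Q$ be a lower triangular $N\times N$ matrix with rational entries.
A \textit{$Q$-network} is obtained from~\eqref{e-neurons} by replacing the rule $y_j=\sin z_j$ with
\begin{align}\label{e-Q}
y_j=\sin\zeta_j,\qquad \zeta_j=\sum_{i\leq j}Q_{ji}z_i.
\end{align}
It has the same $P$ real parameters, and there are only countably many choices of~$Q$.

\begin{theorem}\label{t-freeze}
Every limit $g$ agrees almost everywhere with a function that is analytic on a neighborhood of $I$.
Moreover, there are a matrix $Q$ and a constant $C$ such that this function is the uniform limit on $I$ of $Q$-networks with $|\zeta_j|\leq C$ on $I$ for all $j$.
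\end{theorem}

To see the role of $Q$, consider the identity $\sin((\nu+1)x)\cos(\nu x)-\cos((\nu+1)x)\sin(\nu x)=\sin x$.
Subtracting the phase $\nu x$ from all four arguments makes them bounded and does not change the result.
The theorem says that a subtraction of this kind is always possible.

\begin{proof}[Proof of Theorem~\ref{t-freeze}]
Let $f_\nu\to g$.
We go through the neurons in order, passing to subsequences, and construct a free tower $\Phi$ together with tame sequences $Z_j,Y_j$ on $X_r$ such that
$$Z_j=\omega_jx+b_j+\sum_{i<j}a_{ji}Y_i,\qquad Y_j\circ\gamma=y_j.$$
Some neurons will be called \textit{leaders}. We maintain two properties:
\begin{itemize}
\item[(a)] each $\Phi_l$ equals $Z_i/q_l$ for a leader $i=i(l)$ and a positive integer $q_l$;
\item[(b)] each processed neuron $j$ has a vector $\textbf{k}^j\in\Z^r$, supported on the coordinates $l$ with $i(l)\leq j$, such that
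\begin{align}\label{e-lift}
Y_j=\sin\big(\ip{\textbf{k}^j}{\theta}+Z_j-\ip{\textbf{k}^j}{\Phi}\big).
\end{align}
The sequence $Z_j-\ip{\textbf{k}^j}{\Phi}$ has bounded oscillation, and it is zero if $j$ is a leader.
\end{itemize}
The integers $q_l$ and the vectors $\textbf{k}^j$ do not depend on $\nu$.

Start with $r=0$, and suppose that the neurons before $j$ have been processed.
Then $Z_j$ is tame and $Z_j\circ\gamma=z_j$.
If the tower $(\Phi,Z_j)$ is free, we declare $j$ a leader and put $\Phi_{r+1}=Z_j$, $\textbf{k}^j=\textbf{e}_{r+1}$ and $Y_j=\sin\theta_{r+1}$.

Otherwise, since $\Phi$ is free, there are $\textbf{k}\in\Z^r$ and an integer $q\geq1$ such that $qZ_j-\ip{\textbf{k}}{\Phi}$ has bounded oscillation along a subsequence.
Substitute $q\theta$ for $\theta$ in all functions constructed so far, divide $\Phi$ by $q$, and multiply the earlier vectors $\textbf{k}^i$ by $q$.
The new tower is free, and $(x,\theta)\mapsto(x,q\theta)$ sends its curve to the old curve.
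So all the properties above persist, and now $Z_j-\ip{\textbf{k}}{\Phi}$ has bounded oscillation.
Put $\textbf{k}^j=\textbf{k}$ and define $Y_j$ by~\eqref{e-lift}.
After subtracting constants in $2\pi\Z$, the sequence $Z_j-\ip{\textbf{k}}{\Phi}$ is bounded, so $Y_j$ is regular along a subsequence by Lemma~\ref{l-normalize}.
Equation~\eqref{e-curve} gives $Y_j\circ\gamma=y_j$. This completes the construction.

The sequence $F=c_0+\sum_jc_jY_j$ is tame and $F\circ\gamma=f$.
Write $F=\lambda\tilde F$ as in Lemma~\ref{l-normalize}.
By Theorem~\ref{t-equi}, the $L^2$ norm of $\tilde F\circ\gamma$ has a positive limit.
Since $f$ is bounded in $L^2$, the sequence $\lambda$ is bounded, and we may assume that $F$ is regular, with limit $F_\infty$.
For every continuous function $\phi$ of $x$, Theorem~\ref{t-equi} gives, with normalized measures,
$$\|F_\infty-\phi\|_{L^2(X_r)}=\lim\|f_\nu-\phi\|_{L^2(I)}=\|g-\phi\|_{L^2(I)}.$$
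Letting $\phi\to g$ shows that $F_\infty(x,\theta)=g(x)$ almost everywhere.
Thus $F_\infty$ does not depend on $\theta$, and $g=F_\infty(\cdot,0)$ is analytic and is the uniform limit of $F_\nu(\cdot,0)$.

Finally, we freeze the phases by setting $\theta=0$.
By (a) and (b), we have $Z_j-\ip{\textbf{k}^j}{\Phi}=\sum_{i\leq j}Q_{ji}Z_i$ for a fixed rational matrix $Q$.
Equation~\eqref{e-lift} then says that $F_\nu(\cdot,0)$ is the $Q$-network with the same parameters as $f_\nu$.
For a leader, $\zeta_j=0$.
For any other neuron, $\zeta_j$ has bounded oscillation and the $j$th column of $Q$ is $\textbf{e}_j$.
Adding a multiple of $2\pi$ to $b_j$ therefore shifts $\zeta_j$, without changing any $y_i$ or any other $\zeta_i$.
We choose these multiples so that all $\zeta_j$ are bounded.
\end{proof}

\subsection{Upper bound for the dimension}

Bounded arguments allow us to work with sets \textit{definable} in $\R_{\mathrm{an}}$.
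These are the sets described by first-order formulas built from polynomial inequalities and from analytic functions restricted to compact boxes.
We use three standard facts; see~\cite{vdd86} and~\cite[Chapters 4 and 6]{vdd98}.
\begin{itemize}
\item[(D1)] The image of a definable subset of $\R^P$ under a definable map into $\R^D$ has dimension at most $P$, and so does its closure. If $P<D$, this closure has measure zero.
\item[(D2)] From a definable family of nonempty sets, one can select a point in each set by a definable function.
\item[(D3)] For small $\varepsilon>0$, a definable function of $\varepsilon$ is a convergent Laurent series in some root $\varepsilon^{1/q}$, with finitely many negative powers.
\end{itemize}

\begin{theorem}\label{t-dimension}
Let $V$ be a space of continuous functions on $I$ of finite dimension $D>P$.
Then the limits that belong to $V$ form a set of measure zero in $V$.
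\end{theorem}

\begin{proof}
Choose $x_1,\ldots,x_D\in I$ such that evaluation at these points is an isomorphism $V\to\R^D$.
Given $Q$ and $C\in\N$, let $E_{Q,C}\subset\R^D$ be the set of evaluations of those $Q$-networks that satisfy $|\zeta_j|\leq C$ on $I$.
Only the restriction of the sine to $[-C,C]$ enters this definition.
By (D1), the closure of $E_{Q,C}$ has measure zero.
By Theorem~\ref{t-freeze}, these countably many closures contain the evaluations of all limits.
\end{proof}

In particular, the theorem gives the non-universality conjectured in~\cite{yar23} in a quantitative form. Section~\ref{s-deep} shows that the threshold $P$ is asymptotically sharp at every depth.

\subsection{Expanding the limits}

The harmonic expansion of a network in~\cite{novello} need not pass to the limit.
The following finite expansion takes its place. For sums of sines, with no hidden layer, the analogous description is due to Yarotsky~\cite{yar23}.

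\begin{theorem}\label{t-expansion}
The $Q$-networks in Theorem~\ref{t-freeze} can be chosen so that each $\zeta_j$ converges pointwise on $I$ to an entire function $S_j$, with the following properties.
Let $\cR_0=\C[x]$, and let $\cR_{l+1}$ be the ring generated by $\cR_l$ and the functions $e^{\pm\ii S_j}$ with $j$ in layer $l$.
Then $S_j$ is affine for $j$ in layer $0$, we have $S_j\in\cR_l$ for $j$ in layer $l$, and
\begin{align}\label{e-expansion}
g=\mathrm{const}+\sum_{j\text{ in layer }L}\big(p_je^{\ii S_j}+q_je^{-\ii S_j}\big),\qquad p_j,q_j\in\cR_L.
\end{align}
\end{theorem}

\begin{proof}
For $\varepsilon>0$, consider the parameters for which the $Q$-network is uniformly within $\varepsilon$ of $g$ and satisfies $|\zeta_j|\leq C$ on $I$.
These sets are nonempty, and they form a definable family because $g$ is analytic near $I$.
By (D2) and (D3), after replacing $\varepsilon$ with a power of itself, we can select parameters that are convergent Laurent series in $\varepsilon$.

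For $j$ in layer $l$, the function $\zeta_j$ is a linear combination of $1$, $x$ and the $y_i$ of earlier layers.
By induction on $l$, it is a Laurent series in $\varepsilon$ with coefficients in $\cR_l$; for $l=0$ the coefficients are affine.
It is bounded, so it has no negative powers, and it converges to its constant term $S_j$.
Expanding $\sin(S_j+(\zeta_j-S_j))$ shows that $y_j$ is a power series with coefficients in $\cR_le^{\ii S_j}+\cR_le^{-\ii S_j}\subset\cR_{l+1}$, which continues the induction.
The output is a Laurent series converging to $g$, so $g$ is its constant term. This gives~\eqref{e-expansion}.
\end{proof}

\section{Applications}

\subsection{Network width}\label{s-width}

The harmonic sums with given frequencies form a space of dimension $2K+1$.
By Theorem~\ref{t-dimension}, almost all of them require $n^2+4n+1\geq 2K+1$ when there is one hidden layer.
We now show that the $n^2$ hidden weights can all be put to use.
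Let $\cT_M$ be the space of real trigonometric polynomials of degree at most $M$.

\begin{theorem}\label{t-construction}
Fix the $2M$ input neurons $\cos kx,\sin kx$, $1\leq k\leq M$.
Every $g\in\cT_{mM}$ is a uniform limit on $\R$ of networks with these input neurons and one hidden layer of $m$ neurons.
The hidden weights can be taken arbitrarily small.
\end{theorem}

The hidden matrix has $2Mm$ entries, which is exactly the number of nonconstant Fourier coefficients of $g$.
The networks are periodic, their input layer is frozen, and they lie in the range $|a_{ij}|\leq1$ considered in~\cite{novello}.

\begin{proof}[Proof of Theorem~\ref{t-construction}]
By density, we may assume that $g$ has degree exactly $mM$.
For $T_1,\ldots,T_m\in\cT_M$ and $t\in\R$, the function
$$h_t=\sin\Big(\frac{\pi}{4}+tT_1+t^2T_2+\cdots+t^mT_m\Big)$$
is a hidden neuron.
Let $G$ be the coefficient of $t^m$ in its Taylor series. Uniformly in $x$,
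$$G=\lim_{\varepsilon\to0}\frac{1}{m!\,\varepsilon^m}\sum_{j=0}^m(-1)^{m-j}\binom{m}{j}h_{j\varepsilon}.$$
Since $h_0$ is constant, the right side uses $m$ hidden neurons, with hidden weights $O(\varepsilon)$.
It remains to choose the $T_k$ so that $g-G$ is constant.

We have $G=G_m+\cdots+G_1$, where
$$G_r=\kappa_r\sum_{\substack{k_1+\cdots+k_r=m\\ k_i\geq1}}T_{k_1}\cdots T_{k_r}\in\cT_{rM},\qquad\kappa_r=\frac{\sin^{(r)}(\pi/4)}{r!}\neq0.$$
Thus $G_m=\kappa_mT_1^m$, and for $r<m$,
\begin{align}\label{e-triangular}
G_r=r\kappa_r\,T_1^{r-1}T_{m-r+1}+\text{a polynomial in }T_1,\ldots,T_{m-r}.
\end{align}

First we choose $T_1=\sum_{|j|\leq M}u_je^{\ii jx}$, with $u_0=0$ and $u_{-j}=\overline{u_j}$.
The Fourier coefficient of $T_1^m$ at $mM$ is $u_M^m$.
For $0<j<M$, its coefficient at $mM-j$ is $mu_M^{m-1}u_{M-j}$ plus a polynomial in $u_{M-j+1},\ldots,u_M$.
So we can choose $u_M\neq0$ and then $u_{M-1},\ldots,u_1$ in turn to obtain $g-G_m\in\cT_{(m-1)M}$.

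Now $T_1$ has degree exactly $M$.
Degrees add under multiplication, so $T\mapsto T_1^{r-1}T$ induces an injective linear map
$$\cT_M/\cT_0\longrightarrow\cT_{rM}/\cT_{(r-1)M}.$$
Both spaces have dimension $2M$, so the map is onto.
By~\eqref{e-triangular}, for $r=m-1,\ldots,1$ in turn, we can choose $T_{m-r+1}$ so that $g-G_m-\cdots-G_r\in\cT_{(r-1)M}$.
This choice does not affect $G_{r+1},\ldots,G_m$.
At $r=1$ we obtain $g-G\in\cT_0$.
\end{proof}

Extracting Taylor coefficients of an activation by finite differences is classical; see Pinkus~\cite{pinkus}.
The elimination is a form of completing the power, as used by Lundqvist et al.~\cite{lors} for sums of powers of binary forms.
They also show that the parameter count gives the generic number of summands in that problem.

\begin{corollary}\label{c-width}
For any $K$ frequencies, almost every harmonic sum satisfies
$$W_1(g)\geq\sqrt{2K+4}-2.$$
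If $\tau_k=k\tau$, every harmonic sum satisfies $W_1(g)\leq2\big\lceil\sqrt{K/2}\,\big\rceil$.
In this case, $\big|W_1(g)-\sqrt{2K}\big|<2$ for almost every $g$.
\end{corollary}

\begin{proof}
The lower bound is the inequality $n^2+4n\geq2K$ obtained above.
For the upper bound, rescale $x$ by $\tau$ and apply Theorem~\ref{t-construction} with $M=\lceil\sqrt{K/2}\,\rceil$ and $m=2M$.
\end{proof}

For example, take the first $K=5000$ harmonics.
Equation~\eqref{e-novello} with $B=2$ gives $n\geq6$, while the width of almost every such signal is $99$ or $100$.

The exceptional set in the lower bound cannot be removed.
Let $\omega_1,\ldots,\omega_n$ be positive and rationally independent, and put $T=\sum_j\cos\omega_jx$.
The finite differences of $\sin(\pi/4+tT)$ show that $W_1(T^n)\leq n$, although $T^n$ has at least $\binom{2n-1}{n}\geq2^{n-1}$ frequencies.
So the logarithmic order in~\eqref{e-novello} is achieved for special amplitudes.

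\subsection{Independent frequencies}\label{s-independent}

We now find the largest possible width of a harmonic sum.
In the constructions below, any neuron may be made \textit{linear}.
This does not change the set of limits, because $\delta^{-1}\sin(\delta z)\to z$ locally uniformly as $\delta\to0$, and the factor $\delta^{-1}$ is absorbed by the next layer.

\begin{theorem}\label{t-independent}
Every harmonic sum with $K\geq2$ frequencies satisfies
$$W_1(g)\leq\lceil K/2\rceil+1.$$
Equality holds whenever $\tau_1,\ldots,\tau_K$ are linearly independent over $\Q$ and $(\alpha_k,\beta_k)\neq(0,0)$ for all $k\geq1$.
\end{theorem}

In any single network, the frequencies are determined by the input layer~\cite{novello}.
This would suggest that independent frequencies need width $K$.
The theorem shows that, in the limit, the hidden layer supplies about half of them.

We use the following form of Borel's theorem~\cite[Theorem 1.52]{yy}.
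If $p_j,h_j$ are entire, $\sum_jp_je^{h_j}\equiv0$, and every $p_j$ has smaller order of growth than every $e^{h_a-h_b}$ with $a\neq b$, then all $p_j$ vanish.
We also use an elementary fact, which follows by evaluating at finitely many points:
\begin{itemize}
\item[($*$)] if finitely many sequences of functions converge pointwise to linearly independent functions, and a linear combination of them converges pointwise, then its coefficients converge.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t-independent}]
Suppose that $K\leq2n-2$.
Let $n-1$ input neurons compute up to $n-1$ of the sinusoids in $g$, and let one linear hidden neuron add them with the right amplitudes.
Let the last input neuron be linear and equal to $x$.
From it, the other $n-1$ hidden neurons compute the remaining sinusoids.
This proves the upper bound.

For the lower bound, suppose that $g$ is a limit of networks of width $n$.
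It suffices to show that $K\leq\max\{n,2n-2\}$.
Apply Theorem~\ref{t-expansion} with $L=1$.
Let $\Omega$ be the $\Q$-span of the slopes of the $n$ affine functions $S_j$ in the input layer.
Let $\Omega'$ be the $\Q$-span of $\Omega$ and the slopes of those $S_j$ in the hidden layer that are affine.

Equation~\eqref{e-expansion} holds on $\C$.
Move $g$ to the right side and group the terms according to the class of $\pm S_j$ modulo affine functions, placing $g$ and the constant in the zero class.
The resulting coefficients have order at most $1$.
On the other hand, $e^h$ has order at least $2$ whenever $h$ is entire and not affine.
By Borel's theorem, each class sums to zero.
The zero class then expresses $g$ as a linear combination of functions $x^ae^{\ii\xi x}$ with $\xi\in\Omega'$.
Such functions are linearly independent for distinct pairs $(a,\xi)$, so every $\tau_k$ lies in $\Omega'$. Therefore
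$$K\leq\dim\Omega'\leq\dim\Omega+n.$$

Suppose first that $\dim\Omega=n$.
The block of $Q$ that belongs to the input layer is then invertible, since a rational relation among its rows would be a relation among the slopes.
So the input functions $z_i$ converge to affine functions with slopes in $\Omega$.
Each hidden $\zeta_j$ is a fixed rational combination of these $z_i$ plus a linear combination of $1$ and the input functions $y_i$.
The limits $1,\sin S_1,\ldots,\sin S_n$ are linearly independent.
By ($*$), each hidden $S_j$ is an affine function with slope in $\Omega$ plus a function bounded on $\R$.
If $S_j$ is affine, its slope thus lies in $\Omega$.
Hence $\Omega'=\Omega$ and $K\leq n$.

Suppose now that $\dim\Omega\leq n-1$ and $K>2n-2$.
Then all $n$ hidden functions $S_j$ must be affine, with rationally independent slopes.
So $1$ and the hidden functions $\sin S_j$ are linearly independent.
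By ($*$), the output weights converge, and $g$ is a constant plus a linear combination of these $n$ sinusoids.
Again $K\leq n$.
\end{proof}

For $L$ hidden layers, the harmonic sums in the equality case satisfy
$$\frac{K}{L+1}\leq W_L(g)\leq\Big\lceil\frac{K}{L+1}\Big\rceil+2.$$
For the upper bound, reserve two linear neurons in each layer, one for $x$ and one for a running sum, and let every other neuron compute a sinusoid.
For the lower bound, note that $\cR_{L+1}$ is closed under differentiation and has transcendence degree at most $N+1$ over $\C$.
Each $e^{\ii\tau_kx}$ is a linear combination of derivatives of $g$, so this ring contains the algebraically independent functions $x,e^{\ii\tau_1x},\ldots,e^{\ii\tau_Kx}$. Hence $K\leq N$.

\subsection{On deep networks and images}\label{s-deep}

We now let $x\in[-\pi,\pi]^d$, so that $\omega\in\R^{n\times d}$, and define $W_L$ by $L^2$ approximation on this cube.
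For a finite \textit{symmetric} set $A=-A\subset\Z^d$, let $\cT(A)$ be the space of real trigonometric polynomials with spectrum in $A$. Its dimension is $|A|$.
Write $\Lambda_K=\{-K,\ldots,K\}^d$.

\begin{theorem}\label{t-deep}
Fix $L,d\geq1$ and put $D=(2K+1)^d$.
Almost every $g\in\cT(\Lambda_K)$ satisfies
$$W_L(g)>\sqrt{D/L}-2.$$
As $K\to\infty$, uniformly over all $g\in\cT(\Lambda_K)$,
$$W_L(g)\leq(1+o(1))\sqrt{D/L}.$$
\end{theorem}

For instance, almost every image with $R\times R$ Fourier modes has width $(1+o(1))R/\sqrt L$.

The construction starts from a network in which almost every neuron is a pure sinusoid.
A small weight between two such neurons adds a product of two sinusoids to the output.
A much narrower network, placed alongside, cancels the unperturbed output.
Put $e_\xi(x)=\sin(\ip{\xi}{x}+\pi/4)$.
The functions $e_\xi$ with $\xi\in A$ form a basis of $\cT(A)$, and $\cos(\ip{\xi}{x}+\pi/4)=e_{-\xi}(x)$.

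\begin{lemma}\label{l-products}
Let $A_0,\ldots,A_L\subset\Z^d$ be symmetric sets with at most $n$ elements each, and let $g_0=\sum_{l=1}^L\sum_{\xi\in A_l}e_\xi$.
If $g$ has spectrum in $\bigcup_{l=1}^L(A_{l-1}+A_l)$, then
$$W_L(g)\leq n+d+1+W_L(g_0).$$
\end{lemma}

\begin{proof}
Products of elements of $\cT(A)$ and $\cT(A')$ span $\cT(A+A')$, so there are real coefficients with
$$g=\sum_{l=1}^L\ \sum_{\xi\in A_l}\ \sum_{\eta\in A_{l-1}}u^l_{\xi\eta}\,e_{-\xi}\,e_\eta.$$
Give each layer $d$ linear neurons that copy $x$ and one linear neuron for a running sum.
The other neurons of layer $l$ are indexed by $\xi\in A_l$ and are defined by
$$y^0_\xi=e_\xi,\qquad y^l_\xi=\sin\Big(\ip{\xi}{x}+\frac\pi4+\varepsilon\sum_{\eta\in A_{l-1}}u^l_{\xi\eta}\,y^{l-1}_\eta\Big).$$
Using the running sum, the network outputs $f_\varepsilon=\sum_{l\geq1}\sum_\xi y^l_\xi=g_0+\varepsilon g+O(\varepsilon^2)$.
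Thus $(f_\varepsilon-g_0)/\varepsilon\to g$ uniformly.
Placing networks side by side shows that each of these quotients has width at most $n+d+1+W_L(g_0)$, and hence so does their limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-deep}]
\textit{Lower bound.}
Choose $\textbf{v}\in(0,1)^d$ with rationally independent coordinates.
For $a\in[-1,1]^d$, consider the restriction $g_a(t)=g(a+t\textbf{v})$, $t\in I$.
The map $g\mapsto g_a$ is injective on $\cT(\Lambda_K)$, and it sends a network to a network with scalar input of the same width and depth.
Suppose that $W_L(g)\leq n$.
By Fubini's theorem, after passing to a subsequence of approximating networks, $W_L(g_a)\leq n$ for almost every $a$.
This is a closed condition on $a$, so it holds for every $a$.
Fix one $a$ and apply Theorem~\ref{t-dimension} to the space of restrictions.
For almost every $g$, we obtain $D\leq Ln^2+(L+3)n+1<L(n+2)^2$.

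\smallskip
\textit{Upper bound.}
Put $n_0=\sqrt{D/L}$.
Let $a$ be the least nonnegative integer with $(2a+1)^d\geq2n_0$, and let $b$ be the least one with $(2a+1)(2b+1)\geq2K+1$. Both are of order $\sqrt K$.
For the dilated cube $\Xi=(2a+1)\Lambda_b$, we have
$$\Lambda_K\subset\Lambda_a+\Xi,\qquad|\Lambda_a|\sim2n_0,\qquad|\Xi|\sim Ln_0/2.$$
Split $\Lambda_{a+1}$ into two symmetric sets $E_0,E_1$ according to the parity of the first coordinate. Each has $(1+o(1))n_0$ elements.
Assign them alternately to the odd layers: $A_1=E_0$, $A_3=E_1$, $A_5=E_0$, and so on.

An even layer $l$ has $\delta_l\in\{1,2\}$ neighbors among the layers $0,\ldots,L$, and $\sum_{l\text{ even}}\delta_l=L$.
Partition $\Xi$ into symmetric sets $\Xi_l$, for even $l$, with $|\Xi_l|\sim\delta_ln_0/2$.
If $\delta_l=2$, put $A_l=\Xi_l$.
The two neighbors carry $E_0$ and $E_1$, so their sums with $A_l$ cover $\Lambda_a+\Xi_l$.
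If $\delta_l=1$, choose one $\xi$ from each pair $\pm\xi$ in $\Xi_l$, and put $\pm\xi$ and $\pm(\xi+\textbf{e}_1)$ in $A_l$.
Since $\Lambda_a\subset E_i\cup(E_i+\textbf{e}_1)$ for $i=0,1$, the sum of $A_l$ with its neighbor again covers $\Lambda_a+\Xi_l$.
Thus every $A_l$ has $(1+o(1))n_0$ elements, and the sets $A_{l-1}+A_l$ cover $\Lambda_K$.

By Lemma~\ref{l-products}, it remains to show that the function $g_0$ of that lemma has width $o(n_0)$.
Linear neurons give $W_L\leq W_1$, and also $W_1\leq|A|$ on $\cT(A)$.
The lemma with one hidden layer therefore gives
\begin{align}\label{e-crude}
W_L\leq2\max\{|A|,|A'|\}+d+1\quad\text{on }\cT(A+A').
\end{align}
The spectrum of $g_0$ lies in the union of $\Lambda_{a+1}$ and $\Xi+\{0,\pm\textbf{e}_1\}$.
For any $k$ we have $\Lambda_k\subset\Lambda_j+(2j+1)\Lambda_j$ with $j=\lceil\sqrt k\,\rceil$.
Hence each of these two sets lies in a sum of two symmetric sets with $O(K^{d/4})$ elements.
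Splitting $g_0$ into two parts and using~\eqref{e-crude} gives $W_L(g_0)=O(K^{d/4})$.
This is $o(n_0)$, since $n_0$ is of order $K^{d/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{jasiren}
M.~Alsakabi, K.~Hu, J.~M. Dolan, and O.~K. Tonguz.
\newblock Jacobi--Anger method for deterministic initialization in implicit neural representation.
\newblock arXiv:2606.06671, 2026.

\bibitem{vdd86}
L.~van~den Dries.
\newblock A generalization of the Tarski--Seidenberg theorem, and some nondefinability results.
\newblock \emph{Bull. Amer. Math. Soc.}, 15:189--193, 1986.

\bibitem{vdd98}
L.~van~den Dries.
\newblock \emph{Tame Topology and O-minimal Structures}.
\newblock Cambridge University Press, 1998.

\bibitem{fy}
J.-P. Fran\c{c}oise and Y.~Yomdin.
\newblock Bernstein inequalities and applications to analytic geometry and differential equations.
\newblock \emph{J. Funct. Anal.}, 146:185--205, 1997.

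\bibitem{furstenberg}
H.~Furstenberg.
\newblock Strict ergodicity and transformation of the torus.
\newblock \emph{Amer. J. Math.}, 83:573--601, 1961.

\bibitem{gr}
R.~C. Gunning and H.~Rossi.
\newblock \emph{Analytic Functions of Several Complex Variables}.
\newblock Prentice-Hall, 1965.

\bibitem{lors}
S.~Lundqvist, A.~Oneto, B.~Reznick, and B.~Shapiro.
\newblock On generic and maximal $k$-ranks of binary forms.
\newblock \emph{J. Pure Appl. Algebra}, 223, 2019. arXiv:1711.05014.

\bibitem{novello}
T.~Novello.
\newblock Understanding sinusoidal neural networks.
\newblock arXiv:2212.01833, 2022.

\bibitem{tuner}
T.~Novello, D.~Aldana, A.~Araujo, and L.~Velho.
\newblock Tuning the frequencies: Robust training for sinusoidal neural networks.
\newblock In \emph{CVPR}, 2025. arXiv:2407.21121.

\bibitem{prv}
P.~Petersen, M.~Raslan, and F.~Voigtlaender.
\newblock Topological properties of the set of functions generated by neural networks of fixed size.
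\newblock \emph{Found. Comput. Math.}, 21, 2021. arXiv:1806.08459.

\bibitem{pinkus}
A.~Pinkus.
\newblock Approximation theory of the MLP model in neural networks.
\newblock \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{siren}
V.~Sitzmann, J.~Martel, A.~Bergman, D.~Lindell, and G.~Wetzstein.
\newblock Implicit neural representations with periodic activation functions.
\newblock In \emph{NeurIPS}, 2020.

\bibitem{yy}
C.-C. Yang and H.-X. Yi.
\newblock \emph{Uniqueness Theory of Meromorphic Functions}.
\newblock Kluwer, 2003.

\bibitem{yar21}
D.~Yarotsky.
\newblock Elementary superexpressive activations.
\newblock In \emph{ICML}, 2021.

\bibitem{yar23}
D.~Yarotsky.
\newblock Structure of universal formulas.
\newblock In \emph{NeurIPS}, 2023. arXiv:2311.03910.

\bibitem{yuce}
G.~Y\"uce, G.~Ortiz-Jim\'enez, B.~Besbinar, and P.~Frossard.
\newblock A structured dictionary perspective on implicit neural representations.
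\newblock In \emph{CVPR}, 2022.

\end{thebibliography}

\end{document}
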